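# Do More Classes Hurt Nearest Neighbors? Sharp Cover–Hart Bounds for Plurality Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-nearest neighbor rule predicts the most frequent label among the $k$ closest training points. Its worst asymptotic error at a given Bayes error has been known since 1967 for one neighbor or for two classes. We treat many neighbors and many classes together. For every $k$, number of classes and Bayes error, we determine the worst-case excess error up to a universal constant. As $k$ grows, the excess error scaled by $\sqrt k$ converges to a polygon whose vertices are Gaussian selection constants. We then obtain the exact bound for $k\le4$, and for all $k$ above a threshold that depends only on an upper limit for the Bayes error. In these cases every least favorable posterior has one leading class and equally likely competitors. For all sufficiently large $k$, the best constant in the multiplicative Cover–Hart inequality is exactly its two-class value, however many classes there are. Devroye's factor $1+(0.3399\ldots+o(1))/\sqrt k$ is therefore sharp in multiclass classification. The best additive constant is strictly larger than for two classes.

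## 1 Introduction

The $k$-nearest neighbor rule classifies a point by a vote among nearby training examples. For fixed $k$, its error tends to a limit $R_k$ as the sample grows, and a basic question is how far $R_k$ can exceed the Bayes error $R^*$. Cover and Hart (1967) answered it for $k=1$ with any number $M$ of classes, and for $M=2$ with any $k$. For two classes, Devroye (1981) showed that the worst ratio $R_k/R^*$ is $1+(0.3399\ldots+o(1))/\sqrt k$. The general case has remained open. In their study of Bayes-error estimators, Renggli et al. (2021) note that no comparably strong bound is known for $k>1$ and $M>2$, and they fall back on the one-neighbor bound.

To see what changes, take three neighbors and a leading class with posterior probability $0.6$. Against one competitor of probability $0.4$, it wins 64.8% of the elections and the error is 47.04%. Against four competitors of probability $0.1$, it wins 72% of them, yet the error rises to 54%. Splitting the competing mass makes a lost vote rarer but more costly. If the leading probability is $0.9$, the comparison reverses: the errors are 12.24% and 11.86%.

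The Bayes error says nothing about this allocation, so a sharp bound must optimize over it. We first find the order of the optimum in all three parameters. We then compute its limit by reducing the vote to a choice among Gaussian populations.

An exact bound requires more than a limit. A least favorable posterior could put vanishing mass on extra classes, or have competitors that differ by vanishing amounts. We exclude the first possibility with an identity for the gain from one more vote, and the second with a second-order smoothing argument.

The paper makes three contributions:

- **Bounds for every number of neighbors.** We prove $R_k-R^*\le\sqrt{R_1R_k/k}$ and give matching upper and lower bounds for all $k$, $M$ and $R^*$.
- **Sharp constants.** We identify the limiting worst-case curve and show that, for large $k$, additional classes leave the best multiplicative constant unchanged.
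- **Exact worst cases.** For $k\le4$ and for large $k$, we express the sharp bound as the concave envelope of $M-1$ explicit univariate polynomials.

## 2 Related Work

**Asymptotic nearest neighbor error.** Devroye et al. (1996, Chapter 5) collect the two-class theory. For $M$ classes, Györfi and Györfi (1978) proved $R_k-R^*\le\sqrt{MR_1/k}$. A class-free additive rate $O(k^{-1/2})$ also follows directly from the $\ell_2$ error of empirical frequencies. Neither gives the correct dependence on $R^*$. Table 1 compares the available results.

**Selecting the best population.** Kesten and Morse (1959) found the least favorable configuration for selecting the most probable multinomial cell. Their criterion is the probability of correct selection, given a lower bound on the ratio of the two largest cell probabilities. Expected loss in Gaussian selection, and the role of equal gaps in it, go back to Somerville (1954); Joo (2025) gives a recent minimax-regret treatment. We do not claim the equal-gap Gaussian configuration as new. We prove the version we need, which includes a constrained form and a strict second-order condition.

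**Extremal allocations in plurality voting.** Transfers between two coordinates are a standard tool of majorization (Marshall et al., 2011). Gui et al. (2026) use them to bound the chance that a designated answer wins a plurality vote, and they compute that chance with a generating function that tracks ties. We use both devices. Our objective also charges for the identity of the winner and is not monotone under transfers, as the example above shows. From D'Archivio et al. (2026) we use the fact that plurality amplifies probability ratios.

*Table 1: Bounds on the asymptotic $k$-nearest neighbor error.*

| Source | Classes | Neighbors | Result |
|---|---|---|---|
| Cover and Hart (1967) | any | $1$ | exact curve |
| Cover and Hart (1967) | $2$ | any | exact curve |
| Devroye (1981) | $2$ | odd, $\ge5$ | asymptotically sharp ratio |
| Györfi and Györfi (1978) | any | any | excess $\le\sqrt{MR_1/k}$ |
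| Theorem 1 | any | any | curve up to a universal constant |
| Theorem 2 | any | $k\to\infty$ | sharp limiting curve |
| Theorem 3 | any | $\le4$, or large | exact curve |

## 3 Problem setup

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,M\}$, with $M\ge2$, and let $\eta(X)$ be the posterior probability vector. The rule breaks distance ties by index and voting ties uniformly.

For a probability vector $p$, draw $k$ independent votes from $p$. Write $N_j$ for the counts, $W$ for the winner and $\pi_j=\mathbb P(W=j)$. Put $p_*=\max_jp_j$ and
$$
A_k(p)=\sum_jp_j\pi_j,\qquad D_k(p)=p_*-A_k(p).
$$

Stone's lemma states that $\mathbb E|f(X_{(i)})-f(X)|\to0$ as the sample grows, where $f$ is integrable and $X_{(i)}$ is the $i$th neighbor of $X$ (Devroye et al., 1996, Lemma 5.4). Applied to each $\eta_j$, it lets us couple the neighbors' labels to independent draws from $\eta(X)$. Hence, for every distribution,
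$$
R^*=1-\mathbb E\,\eta_*(X),\qquad R_k-R^*=\mathbb E\,D_k(\eta(X)).
$$

Our target is the worst-case excess error
$$
U_{k,M}(r)=\sup\{R_k-R^*:R^*=r\},\qquad 0\le r\le1-1/M.
$$
Any finitely supported law of $\eta(X)$ can occur. The attainable pairs $(R^*,R_k-R^*)$ thus form the convex hull of the compact set $\{(1-p_*,D_k(p))\}$. In particular, $U_{k,M}$ is concave, the supremum is attained, and $U_{k,M}$ vanishes at both endpoints.

We call a posterior *two-level* if it is a permutation of
$$
p^{m,t}=\Bigl(1-t,\underbrace{\tfrac t{m-1},\dots,\tfrac t{m-1}}_{m-1},0,\dots,0\Bigr),\qquad 2\le m\le M,\quad 0\le t\le1-\tfrac1m .
$$
This family includes point masses and uniform distributions.

## 4 Bounds from the Bayes error

Our first result places no restriction on the parameters.

**Theorem 1 (Worst-case order).** *For all $k$, $M$ and all distributions,*
$$
R_k-R^*\le\sqrt{\frac{R_1R_k}{k}}\le\frac{R_1}{\sqrt k}\le\frac{2R^*}{\sqrt k}.\tag{1}
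$$
*Moreover, there is a universal constant $C$ such that, with $a=1-r$,*
$$
\frac{r\,\omega}{44}\le U_{k,M}(r)\le C\,r\,\omega,\qquad \omega=\min\Bigl\{a-\frac1M,\ \sqrt{\frac{a\log(e/a)}{k}}\Bigr\}.\tag{2}
$$

Inequality (1) bounds the excess error by the covariance between a class's vote share and the event that it wins. It yields the lower bound $R^*\ge R_k-\sqrt{R_1R_k/k}$ on the Bayes error. In (2), the number of classes enters only through the gap between Bayes accuracy and random guessing. The logarithm reflects that about $1/a$ classes can compete with a leader of probability $a$. Appendix A.1 contains the proof.

### 4.1 The limiting curve

Let $Z_1,Z_2,\dots$ be independent standard normal variables. Set $\gamma_1=0$ and, for $m\ge2$,
$$
Q_m(\delta)=\mathbb P\Bigl(\max_{2\le j\le m}Z_j>Z_1+\delta\Bigr),\qquad \gamma_m=\max_{\delta\ge0}\delta\,Q_m(\delta).
$$
Put $v_m=\gamma_m/\sqrt m$. Devroye's constant is $\alpha=2v_2=0.33994\ldots$. Let $\Psi_M$ be the least concave function on $[0,1-1/M]$ lying above the points
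$$
(1-1/m,\ v_m),\qquad m=1,\dots,M.
$$

**Theorem 2 (Sharp limit).** *There is a sequence $\varepsilon_k\to0$ such that, for every $M$ and every distribution,*
$$
R_k\le R^*+\frac{\Psi_M(R^*)+\varepsilon_k}{\sqrt k}.
$$
*For every $M$ and $0\le r<1-1/M$, we have $\sqrt k\,U_{k,M}(r)\to\Psi_M(r)$.*

The $m$th point comes from $m$ nearly tied classes, one of which leads by order $(mk)^{-1/2}$. Intermediate Bayes errors come from mixing two such posteriors over the feature space. The first edge is $\Psi_M(r)=\alpha r$ for $r\le1/2$, for every $M$. Appendices A.3–A.5 prove these statements.

## 5 Exact worst cases

For a two-level posterior, the excess error is a polynomial in its Bayes error $t$:
$$
d_{k,m}(t)=\Bigl(1-\frac{mt}{m-1}\Bigr)\Bigl(1-\sum_{n=1}^k\binom kn(1-t)^nt^{k-n}c_n\Bigr),
$$
$$
c_n=\frac{(k-n)!}{(m-1)^{k-n}}\,[z^{k-n}]\int_0^1\Bigl(\sum_{\ell<n}\frac{z^\ell}{\ell!}+u\frac{z^n}{n!}\Bigr)^{m-1}du .
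$$
Here $c_n$ is the chance that the leading class wins when it has $n$ votes. The integral gives weight $1/(s+1)$ to a tie with $s$ competitors. This is the multinomial form of the generating function of Gui et al. (2026).

Let $T_{k,M}$ be the least concave function on $[0,1-1/M]$ that lies above $d_{k,m}$ on $[0,1-1/m]$ for each $2\le m\le M$.

**Theorem 3 (Exact multiclass Cover–Hart bound).** *For each $r_0<1$ there is a $k_0$ with the following property. If $k\le4$ or $k\ge k_0$, then for every $M$ and every $r\le\min\{r_0,1-1/M\}$,*
$$
U_{k,M}(r)=T_{k,M}(r).
$$
*Every distribution attaining this value has a two-level posterior almost surely.*

For a fixed $M$, taking $r_0=1-1/M$ covers the whole curve. The proof, in Appendix A.6, first shows that an extremal posterior is close to uniform on some $m$ classes. Moving mass to further classes then has competing effects. It shrinks the cost of a wrong winner, but it also leaves fewer votes to separate the main contenders. The next identity measures the second effect.

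**Proposition 1 (One more vote).** *Let $L$ be the set of classes with maximal count among $k$ votes. Then*
$$
A_{k+1}(p)-A_k(p)=\mathbb E\Bigl[\frac1{|L|}\sum_{i<j,\ i,j\in L}(p_i-p_j)^2\Bigr].
$$

An extra vote helps only by resolving an existing tie. All other changes of winner cancel by exchangeability (Appendix A.2).

### 5.1 Multiplicative and additive constants

Let $\alpha_{k,M}$ be the smallest number such that $R_k\le(1+\alpha_{k,M})R^*$ for all $M$-class distributions.

**Corollary 1 (Dependence on the number of classes).**

*(a) There is a universal $k_1$ such that $\alpha_{k,M}=\alpha_{k,2}$ for all $k\ge k_1$ and all $M$. Moreover, $\sqrt k\sup_M\alpha_{k,M}\to\alpha$.*

*(b) We have $\sqrt k\,\sup_{M,r}U_{k,M}(r)\to\sup_mv_m$, which is strictly larger than the two-class limit $v_2$.*

Every multiplicative two-class bound therefore holds for any number of classes once $k\ge k_1$. Some threshold is necessary. The example in Section 1 gives $\alpha_{3,5}\ge0.35$, whereas $\alpha_{3,2}=\max_{0\le t\le1/2}t(1-2t)(3-2t)<0.316$. Appendix A.7 proves the corollary.

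## 6 Discussion and conclusion

Additional classes change the worst case of the nearest neighbor rule in a limited way. For large $k$, they leave the best multiplicative guarantee intact. In the limit, they matter only at Bayes errors of one half or more, where near-ties among several classes become least favorable.

Two questions remain. First, the thresholds $k_0$ and $k_1$ come from compactness and are not explicit. For $5\le k<k_0$, we have not proved $U_{k,M}=T_{k,M}$. In that range we know that the two agree up to a universal factor, because the lower bound in (2) uses only two-level posteriors. Second, our bounds concern the infinite-sample error, like those of Cover and Hart. Finite-sample versions need assumptions on the regularity of the posterior.

## Appendix A: Proofs

We sort posteriors so that $p_1\ge p_2\ge\cdots$ and pad them with zeros when needed. Ties are broken by independent uniform priorities attached to the classes. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. *Association* refers to Chebyshev's inequality $\mathbb E[fg]\ge\mathbb Ef\,\mathbb Eg$ for nondecreasing functions of one random variable.

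### A.1 Proof of Theorem 1

**Lemma 1 (Trailing classes).** *For every $j$,*
$$
\pi_j\le14\,\frac{p_j}{p_1}\exp\Bigl(-\frac{k(p_1-p_j)^2}{24p_1}\Bigr).
$$

*Proof.* The case $j=1$ is trivial. For $j\ne1$ and $z\ge1$, put $B=1-p_1+p_1/z+(z-1)p_j$. Winning requires $N_j\ge\max\{N_1,1\}$, so
$$
\pi_j\le\mathbb E[z^{N_j-N_1};N_j\ge1]=B^k-(B-zp_j)^k\le\min\{B^k,\ kzp_jB^{k-1}\}.
$$
If $p_j\ge p_1/2$, take $z=\sqrt{p_1/p_j}$. Then $B=1-(\sqrt{p_1}-\sqrt{p_j})^2\le1-(p_1-p_j)^2/(4p_1)$, which suffices.

If $p_j<p_1/2$, take $z=\sqrt2$. Then $B\le1-p_1/12$, and $xe^{-x/24}\le24/e$ gives
$$
\pi_j\le\tfrac{12\sqrt2}{11}\,\frac{p_j}{p_1}\,kp_1e^{-kp_1/12}\le14\,\frac{p_j}{p_1}e^{-kp_1/24}.
$$
Finally, $p_1\ge(p_1-p_j)^2/p_1$. $\square$

**Inequality (1).** Since $N_W\ge N_1$, we have $p_1\le\mathbb EN_W/k$. Two applications of Cauchy–Schwarz give
$$
D_k(p)\le\sum_j\operatorname{Cov}\bigl(N_j/k,\mathbf 1\{W=j\}\bigr)\le\sum_j\sqrt{\frac{p_j(1-p_j)\pi_j(1-\pi_j)}k}\le\sqrt{\frac{(1-\|p\|^2)(1-\|\pi\|^2)}k}.
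$$
Lemma 3 of D'Archivio et al. (2026) states that $p_i\ge p_j$ implies $p_j\pi_i\ge p_i\pi_j$ and $\pi_i\ge\pi_j$. Thus $\pi_j/p_j$, $\pi_j$ and $p_j$ are similarly ordered on the support of $p$. Association under $p$ gives
$$
\|\pi\|^2\ge A_k(p)\ge\|p\|^2=A_1(p).
$$
Hence $D_k\le\sqrt{(1-A_1)(1-A_k)/k}$ and $R_k\le R_1$. Apply Cauchy–Schwarz over $X$ and use $1-\|p\|^2\le2(1-p_1)$ to obtain (1).

**Upper bound in (2).** Summing Lemma 1 gives
$$
\mathbb P\bigl(p_1-p_W\ge t\sqrt{p_1/k}\bigr)\le\min\{1,14p_1^{-1}e^{-t^2/24}\}.
$$
Integrate over $t\ge0$, and also use $A_k\ge\|p\|^2\ge1/M$. For a universal $C_0\ge1$,
$$
D_k(p)\le\min\Bigl\{\frac1{\sqrt k},\ \ p_1-\frac1M,\ \ C_0\sqrt{\frac{p_1\log(e/p_1)}k}\Bigr\}.\tag{3}
$$
Each term is concave in $p_1$, so Jensen's inequality gives $U_{k,M}(r)\le C_0\omega$. This suffices for $r\ge1/4$. For $r<1/4$ we have $\omega\ge1/(4\sqrt k)$, and (1) gives $U_{k,M}(r)\le8r\omega$.

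**Lower bound in (2).** Set
$$
m=\min\{M,\lceil2/a\rceil\},\qquad\epsilon=\min\Bigl\{a-\frac1m,\sqrt{\frac{\log m}{12km}}\Bigr\}.
$$
Then $\max\{2,1/a\}\le m\le3/a$, $\log(e/a)\le3\log m$, and $a-1/m\ge(a-1/M)/2$. Therefore $\epsilon\ge\omega/11$.

Let $p$ be two-level on $m$ classes with $p_1=1/m+\epsilon<1$. Its chi-square divergence from the uniform law on these classes is $m^2\epsilon^2/(m-1)\le2m\epsilon^2$. Data processing bounds the binary relative entropy by
$$
\mathrm{kl}(\pi_1,1/m)\le2km\epsilon^2\le\tfrac16\log m .
$$
On the other hand, $\mathrm{kl}(3/4,1/m)>\frac16\log m$. Indeed, it exceeds $0.13$ for $m=2$ and exceeds $\frac34\log m-0.563$ for $m\ge3$. Thus $\pi_1<3/4$ and $D_k(p)\ge\epsilon/4$.

Let $\eta(X)=p$ with probability $r/(1-p_1)\in[r,1]$, and let it be a point mass otherwise. The Bayes error is $r$ and the excess error is at least $r\omega/44$. $\square$

### A.2 Proof of Proposition 1

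Use the same priorities before and after vote $k+1$. If the winner changes from $i$ to $j$, the new vote is for $j$, and exactly one of two cases occurs.

In the first case, $i$ and $j$ are both leaders after the new vote. Condition on the final counts, with maximal count $n$. The change occurs when the last vote is for $j$, which has probability $n/(k+1)$, and $j,i$ have the highest and second highest priorities among the final leaders. This probability is symmetric in $i,j$, so the gains $p_j-p_i$ cancel.

In the second case, $i,j\in L$. Given the first $k$ votes, the change has probability $p_j/|L|$. Summing $p_j(p_j-p_i)/|L|$ over ordered pairs in $L$ gives the identity. $\square$

### A.3 Gaussian selection

Let $s_m=m(m+1)(v_{m+1}-v_m)$. This is the slope of the chord joining the $m$th and $(m+1)$st points of Section 4.1.

**Lemma 2 (Selection constants).**

*(i) The sequence $\gamma_m$ is strictly increasing, $s_2>0$, and $s_m>-mv_m/2$ for all $m\ge1$.*

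*(ii) If $0<a<1/m$, then $\gamma_m\sqrt a<v_m+s_m(1/m-a)$.*

*(iii) If $m\ge3$, then $v_m<\alpha(1-1/m)$.*

*Proof.* (i) The case $m=1$ holds because $\gamma_2>0$. Let $m\ge2$ and $\delta\ge0$. The variable $\xi=\Phi(Z_1+\delta)$ has a nondecreasing density on $(0,1)$, and $Q_m(\delta)=\mathbb E(1-\xi^{m-1})$. The ratio $(1-u^m)/(1-u^{m-1})$ is increasing in $u$. Association under the density proportional to $1-u^{m-1}$ gives
$$
\frac{Q_{m+1}(\delta)}{Q_m(\delta)}\ge\frac{\int_0^1(1-u^m)\,du}{\int_0^1(1-u^{m-1})\,du}=\frac{m^2}{m^2-1}.
$$
The same bound holds for $\gamma_{m+1}/\gamma_m$. Consequently,
$$
\Bigl(\frac{v_{m+1}}{v_m}\Bigr)^2\ge\frac m{m+1}\Bigl(\frac{m^2}{m^2-1}\Bigr)^2>\frac m{m+1}\Bigl(1+\frac1{4m(m+1)}\Bigr)=\Bigl(\frac{2m+1}{2m+2}\Bigr)^2 .
$$
This gives $s_m>-mv_m/2$. At $m=2$ the first lower bound is $32/27$, so $s_2>0$.

(ii) The tangent at $1/m$ gives $\gamma_m\sqrt a\le v_m-\frac{mv_m}2(1/m-a)$. Now apply (i).

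(iii) Let $V(\delta)=\mathbb E\,\Phi(Z_1-\delta)^2$. By inclusion–exclusion and symmetry, $Q_3=2Q_2-V$. The number $Q_2$ is the standard Gaussian measure of a half-plane at distance $\delta/\sqrt2$ from the origin. The number $V$ is the measure of the intersection of two such half-planes whose normals meet at angle $\pi/3$. In polar coordinates,
$$
Q_2(\delta)=\frac1\pi\int_0^{\pi/2}e^{-\delta^2/(4\cos^2\vartheta)}d\vartheta,\qquad V(\delta)=\frac1\pi\int_{\pi/6}^{\pi/2}e^{-\delta^2/(4\cos^2\vartheta)}d\vartheta .
$$
Maximizing over $\delta$ inside the integrals yields
$$
\gamma_3\le\gamma_2+\frac{\sqrt{2/e}}\pi\int_0^{\pi/6}\cos\vartheta\,d\vartheta<\frac\alpha{\sqrt2}+0.137<\frac{2\alpha}{\sqrt3},
$$
$$
\delta^2V(\delta)\le\frac4{\pi e}\int_{\pi/6}^{\pi/2}\cos^2\vartheta\,d\vartheta=\frac4{\pi e}\Bigl(\frac\pi6-\frac{\sqrt3}8\Bigr)<0.144 .
$$
The first line settles $m=3$. For $m\ge4$, Cauchy–Schwarz gives
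$$
Q_m(\delta)=(m-1)\,\mathbb E[\Phi(Z_1)^{m-2}\Phi(Z_1-\delta)]\le(m-1)\sqrt{\frac{V(\delta)}{2m-3}} .
$$
Hence $\bigl(v_m/(1-1/m)\bigr)^2\le0.144\,m/(2m-3)\le0.1152<0.1155<\alpha^2$. $\square$

For $\mu\in\mathbb R^m$, let $\Pi_j(\mu)$ be the probability that $\mu_j+Z_j$ is the largest coordinate of $\mu+Z$. Define
$$
\mathcal A(\mu)=\sum_j\mu_j\Pi_j(\mu),\qquad g_m(\mu)=\max_j\mu_j-\mathcal A(\mu).
$$
Adding a constant to all coordinates adds that constant to $\mathcal A$. Thus $\sum_j\partial_j\mathcal A=1$, and $g_m$ and the derivatives of $\mathcal A$ are translation invariant.

Put $h=\phi/\Phi$. The function $-h'(y)/h(y)=y+h(y)=\mathbb E[y-Z_1\mid Z_1<y]$ is positive. It is increasing, since its derivative is $\operatorname{Var}(Z_1\mid Z_1<y)$. So $h$ is decreasing and log-concave.

Write $h_j(y)=h(y-\mu_j)$, $G(y)=\prod_j\Phi(y-\mu_j)$ and $w_{ij}=\int h_ih_jG$. Then $\Pi_j=\int h_jG$ and $\partial_j\Pi_i=-w_{ij}$ for $i\ne j$. Since $\sum_i\Pi_i=1$,
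$$
\partial_j\mathcal A=\Pi_j-\sum_{i\ne j}(\mu_i-\mu_j)w_{ij}=\int h_jG\,(1-\psi_j),\qquad\psi_j=\sum_i(\mu_i-\mu_j)h_i .\tag{4}
$$

**Lemma 3 (Equal gaps).** *Let $m\ge2$ and $\mu_1=\max_j\mu_j$.*

*(i) Suppose $\partial_j\mathcal A(\mu)=\nu\ge0$ for all $j\ge2$. Then $\mu_2=\dots=\mu_m$, and $(\partial_i-\partial_j)^2\mathcal A(\mu)>0$ for $2\le i<j\le m$.*

*(ii) The maximum of $g_m$ is $\gamma_m$. If $\mu$ attains it, then (i) applies with $\nu=0$, and $\sum_{i<j}(\mu_i-\mu_j)^2w_{ij}=\gamma_m$.*

*Proof.* (i) Let $j\ge2$ index a smallest coordinate, and suppose $\mu_l>\mu_j$ for some $l\ge2$. Write $\mathbb E_i$ for expectation under the density $h_iG/\Pi_i$. The ratio $h_l/h_j$ is increasing by log-concavity, and $\psi_j$ is nonincreasing. Also $\psi_l<\psi_j$ pointwise. Thus $\mathbb E_l\psi_l<\mathbb E_l\psi_j\le\mathbb E_j\psi_j$, and (4) gives $\nu/\Pi_l>\nu/\Pi_j$. This contradicts $\nu\ge0$ and $\Pi_l>\Pi_j$.

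Translate so that $\mu=(\delta,0,\dots,0)$ with $\delta\ge0$. Now vary $\mu_i=t$ and $\mu_j=-t$. By (4),
$$
\frac{d\mathcal A}{dt}=\int G\Bigl[(h_i-h_j)\Bigl(1-\sum_l\mu_lh_l\Bigr)+t(h_i+h_j)\sum_lh_l\Bigr].
$$
The second derivative at $t=0$ is therefore
$$
2\int Gh\cdot\frac{-h'}h\,(1-\delta h_1)+2\int Gh\sum_lh_l .
$$
Both $-h'/h$ and $1-\delta h_1$ are nondecreasing. The former is positive, and $\int Gh(1-\delta h_1)=\nu\ge0$. By association, the first integral is nonnegative. The second is positive.

(ii) We use induction on $m$, starting from $g_1=0$. Normalize $\mu_1=0$. By Gaussian tail decay, $g_m$ extends continuously to $[-\infty,0]^{m-1}$, with coordinates at $-\infty$ dropping out. At such points its value is at most $\gamma_{m-1}<\gamma_m$. Since $g_m(\delta,0,\dots,0)=\delta Q_m(\delta)$, the maximum is at least $\gamma_m$, so it is attained at a finite point.

Any maximizer with $\mu_1$ largest also maximizes the smooth function $z_1-\mathcal A(z)\le g_m(z)$ on $\mathbb R^m$. Hence (i) applies with $\nu=0$. All gaps then equal some $\delta$, and the maximum is $\gamma_m$. Finally, (4) gives $\Pi_j=\delta w_{1j}$ for $j\ge2$, so $\gamma_m=\delta\sum_{j\ge2}\Pi_j=\delta^2\sum_{j\ge2}w_{1j}$. $\square$

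### A.4 Local limits of the vote

From here on, $k\to\infty$ along a sequence, and posteriors and their lengths may depend on $k$.

**Lemma 4 (Subsequential limits).** *Suppose $p_1\to a>0$, and put $t_j=(p_1-p_j)\sqrt{k/p_1}$. Along a subsequence, there are $m\le1/a$ and $\mu\in\mathbb R^m$ such that $t_j\to-\mu_j$ for $j\le m$ and $t_{m+1}\to\infty$. Whenever these limits hold,*
$$
\sqrt k\,D_k(p)\to\sqrt a\,g_m(\mu).
$$

*Proof.* The $t_j$ are nondecreasing in $j$. For $j>1/a$ they diverge, because $p_j\le1/j$. This gives the subsequence. By Lemma 1,
$$
\sum_{j>m}(1+t_j)\pi_j\le\frac{14}{p_1}\sup_{t\ge t_{m+1}}(1+t)e^{-t^2/24}\to0 .
$$
The vector $((N_j-kp_1)/\sqrt{kp_1})_{j\le m}$ converges to a normal law with mean $\mu$ and covariance $I-a\mathbf 1\mathbf 1^\top$. Its coordinate differences have the same joint law as those of $\mu+Z$. Thus $\pi_j\to\Pi_j(\mu)$ for $j\le m$. Now use $\sqrt kD_k(p)=\sqrt{p_1}\sum_jt_j\pi_j$. $\square$

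Choosing the gap that attains $\gamma_m$ gives, for each fixed $m$, two-level posteriors $b^m$ on $m$ classes with
$$
0\le b^m_1-1/m=O(k^{-1/2}),\qquad\sqrt k\,D_k(b^m)\to v_m .\tag{5}
$$
For $m=1$ we take a point mass.

Let $\mathcal H_m=\{z\in\mathbb R^m:\sum_jz_j=0\}$ and $p(z)=\mathbf 1/m+z/\sqrt{mk}$. On $\mathcal H_m$ define the polynomial
$$
\mathcal A_k(z)=\sqrt{mk}\,\bigl(A_k(p(z))-1/m\bigr)=\sum_jz_j\pi_j(p(z)).
$$

**Lemma 5 (Smooth convergence).** *For fixed $m$, $\mathcal A_k\to\mathcal A$ locally uniformly on $\mathcal H_m$, together with all derivatives along $\mathcal H_m$.*

*Proof.* Pointwise convergence follows from the central limit theorem. For complex $z$ with zero sum, the multinomial expansion of $\pi_j$ gives
$$
|\pi_j(p(z))|\le\Bigl(\sum_i|p_i(z)|\Bigr)^k\le\Bigl(m\sum_i|p_i(z)|^2\Bigr)^{k/2}=\Bigl(1+\frac{\|z\|^2}k\Bigr)^{k/2}\le e^{\|z\|^2/2}.
$$
By Montel's theorem, every subsequence has a locally uniformly convergent subsequence on the complexified hyperplane. All limits agree on $\mathcal H_m$, so they coincide. Cauchy's formula gives convergence of the derivatives. $\square$

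**Lemma 6 (Value of a vote).** *Fix $m\ge2$. Let $q$ be a posterior on $m$ classes with $\sqrt{mk}(q_j-q_1)\to\mu_j$, where $\mu$ maximizes $g_m$. For every sequence $n$ with $n/k\to1$,*
$$
\limsup k^{3/2}\bigl(D_n(q)-D_{n+1}(q)\bigr)\le\chi_mv_m/2,
$$
*where $\chi_2=2$ and $\chi_m=1$ for $m\ge3$.*

*Proof.* Draw $n$ votes from $q$. Proposition 1 gives
$$
D_n(q)-D_{n+1}(q)\le\tfrac12\sum_{i<j}(q_i-q_j)^2\,\mathbb P(i,j\in L).\tag{6}
$$
Fix $i<j$ and put $J=N_i+N_j$. Given the other counts, $N_i$ is binomial with parameters $J$ and $\rho=q_i/(q_i+q_j)$. By Hoeffding's inequality, $|J-\mathbb EJ|\le k^{2/3}$ outside an event of probability $o(k^{-1/2})$. For even $J$ in this range, Stirling's formula shows that the conditional probability of $N_i=N_j$ is, uniformly,
$$
\binom J{J/2}(\rho(1-\rho))^{J/2}=(1+o(1))\sqrt{\frac m{\pi k}}\,e^{-(\mu_i-\mu_j)^2/4}.
$$

A tied pair leads exactly on the event $\mathcal B=\{J/2\ge N_l\text{ for all }l\ne i,j\}$. With $\zeta=\mu+Z$, the central limit theorem gives
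$$
\mathbb P(\mathcal B)\to\beta=\mathbb P\bigl((\zeta_i+\zeta_j)/2\ge\zeta_l\text{ for all }l\ne i,j\bigr).
$$
The sum and difference of $\zeta_i,\zeta_j$ are independent, so $w_{ij}=\beta e^{-(\mu_i-\mu_j)^2/4}/(2\sqrt\pi)$. Therefore
$$
\sqrt{k/m}\;\mathbb P(i,j\in L)=2w_{ij}\,\mathbb P(J\text{ even},\mathcal B)/\beta+o(1).
$$
The right side is at most $2w_{ij}+o(1)$. When $m\ge3$, we also have, for each fixed $u\in\mathbb R^m$,
$$
\bigl|\mathbb E[(-1)^Je^{\mathrm i\langle u,N\rangle/\sqrt k}]\bigr|=|1-4/m+o(1)|^n\to0 .
$$
By Lévy's continuity theorem, the parity of $J$ is then asymptotically uniform and independent of the standardized counts. So $\mathbb P(J\text{ even},\mathcal B)\to\beta/2$.

In both cases $\limsup\sqrt{k/m}\,\mathbb P(i,j\in L)\le\chi_mw_{ij}$. Substitute this into (6) and use Lemma 3(ii). $\square$

### A.5 Proof of Theorem 2

Define $\varepsilon_k=\sup_{M,p}\bigl(\sqrt kD_k(p)-\Psi_M(1-p_1)\bigr)_+$. The stated inequality follows from Jensen's inequality, so we must show that $\varepsilon_k\to0$.

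Suppose the difference stays above a positive constant along a sequence of triples $(k,M,p)$. Pass to a subsequence with $p_1\to a$. By (3), $a>0$. By Lemmas 3 and 4, along a further subsequence $\sqrt kD_k(p)$ has a limit at most $\gamma_m\sqrt a$, where $m\le1/a$ and eventually $m\le M$. The limit is positive, so $m\ge2$. Also $p_1>1/M$, since $D_k(p)>0$. We may assume that one of two cases holds throughout.

- If $p_1\le1/m$, let $n=\lfloor1/p_1\rfloor$, so that $m\le n<M$. The function $\Psi_M$ lies above the $n$th chord. Lemma 2 gives $\Psi_M(1-p_1)\ge\gamma_n\sqrt{p_1}\ge\gamma_m\sqrt{p_1}$.
- If $p_1>1/m$, then $a=1/m$. Concavity gives $\Psi_M(1-p_1)\ge v_m(1-p_1)/(1-1/m)\to\gamma_m\sqrt a$.

Both cases contradict the choice of sequence.

For sharpness, fix $M$ and $r<1-1/M$. The point $(r,\Psi_M(r))$ lies on a chord between points with indices $m<n\le M$, where $1-1/m\le r<1-1/n$. For large $k$, (5) lets us mix $b^m$ and $b^n$ to obtain Bayes error exactly $r$. The scaled excess error of this mixture tends to $\Psi_M(r)$. The formula for the first edge follows from Lemma 2(iii). $\square$

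### A.6 Proof of Theorem 3

**Reduction to one posterior.** The endpoints $r=0$ and $r=1-1/M$ are immediate. For interior $r$, let $\theta$ be the slope of a supporting line of $U_{k,M}$ at $r$. Evaluate this line at the two endpoints and use (1) and (3) to get
$$
-\min\Bigl\{1,\frac{1}{\sqrt k\,(1-1/M-r)}\Bigr\}\le\theta\le\frac2{\sqrt k}.\tag{7}
$$
Every posterior satisfies
$$
F(p):=D_k(p)+\theta p_*\le U_{k,M}(r)+\theta(1-r).
$$
An extremal distribution attains equality in expectation, so its posterior maximizes $F$ almost surely. It suffices to show that all maximizers of $F$ are two-level. That gives $U_{k,M}(r)\le T_{k,M}(r)$, and the reverse inequality holds by concavity of $U_{k,M}$.

**At most four votes.** Put $S_l=\sum_jp_j^l$. Proposition 1 gives $A_1=A_2=S_2$ and
$$
A_3=S_2+S_3-S_2^2,\qquad A_4=S_2+3S_3-3S_2^2-2S_4+2S_2S_3 .
$$
Since $1+\theta\ge0$, a sorted maximizer of $F$ also maximizes $(1+\theta)p_1-A_k(p)$ over the whole, unsorted simplex.

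Take two positive coordinates $x,y$ other than the first. Fix $s=x+y$ and all remaining coordinates, and regard $A_k$ as a function of $u=xy\in[0,s^2/4]$. We have
$$
x^2+y^2=s^2-2u,\qquad x^3+y^3=s^3-3su,\qquad x^4+y^4=s^4-4s^2u+2u^2 .
$$
For $k\le2$, the function is affine with slope $-2$. For $k=3,4$, it is quadratic with leading coefficient $-4$ and $12s-16<0$, respectively. It never has an interior minimum, so $x=y$.

**Many votes.** This case rests on the following lemma.

**Lemma 7 (Maximizers).** *Let $k\to\infty$ and $-1\le\theta_k\le2/\sqrt k$, and put $\tau_k=\sqrt k\,\theta_k$. Let $p$ maximize $F_k(p)=D_k(p)+\theta_kp_*$ over posteriors on $M_k$ classes. Assume that $\tau_k$ or $M_k$ is bounded. Then, along a subsequence, $p$ is two-level with a fixed support size $m$, and $p_1\to1/m$. If $\tau_k$ is bounded, also $\sqrt kD_k(p)\to v_m$.*

Suppose the theorem fails for infinitely many $k$. We obtain a sequence of maximizers, none of them two-level. Along a subsequence, either $M_k$ is bounded or $M_k\to\infty$. In the latter case, (7) and $r\le r_0$ show that $\tau_k$ is bounded. Lemma 7 gives a contradiction in both cases, which proves the theorem.

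*Proof of Lemma 7.* We pass to subsequences freely. Assume $\tau_k\to\tau\in[-\infty,2]$ and $M_k\to M_\infty\le\infty$, with $M_k$ constant if the limit is finite.

*Step 1: the number of contenders when $\tau$ is finite.* Comparison with (5) gives
$$
\liminf\sqrt kF_k(p)\ge\Gamma:=\sup_{n\le M_\infty}(v_n+\tau/n),
$$
where $n$ ranges over positive integers. If $M_\infty=\infty$, then $\Gamma>0$ because $v_n\ge\gamma_2/\sqrt n$ for $n\ge2$. In that case (3) excludes $p_1\to0$. So in either case we may assume $p_1\to a>0$, with $a\ge1/M_\infty$.

Take $m$ and $\mu$ from Lemma 4 and let $n=\lfloor1/a\rfloor\ge m$. Then
$$
\Gamma\le\sqrt a\,g_m(\mu)+\tau a\le\gamma_n\sqrt a+\tau a .
$$
Suppose $a<1/n$. Then $n+1\le M_\infty$, and Lemma 2(ii) puts the right side strictly below a convex combination of $v_n+\tau/n$ and $v_{n+1}+\tau/(n+1)$. This contradicts the definition of $\Gamma$.

So $a=1/n$, the right side is at most $\Gamma$, and equality holds throughout. Since the $\gamma_m$ increase strictly, $m=n$ and $\mu$ maximizes $g_m$. Thus $\sqrt kD_k(p)\to v_m$ and $\Gamma=v_m+\tau/m$. If $m<M_\infty$, comparison with index $m+1$ gives
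$$
\tau\ge s_m .\tag{8}
$$

*Step 2: no residual mass when $\tau$ is finite.* Let $c=\sum_{j>m}p_j$, which tends to zero. Suppose $c>0$ along a subsequence. Then $m<M_\infty$, so (8) holds. Put $q=(p_1,\dots,p_m)/(1-c)$. It has the same limit $\mu$, so $\sqrt kD_k(q)\to v_m$.

Let $K\sim\operatorname{Bin}(k,1-c)$ count the votes for the first $m$ classes. Given $K$, these votes are independent draws from $q$. If $W\le m$, then $W$ also wins the election restricted to those classes. With $D_0=0$, this gives
$$
D_k(p)\le(1-c)\,\mathbb ED_K(q)+\mathbb P(W>m).
$$
By Lemma 1, $\mathbb P(W>m)\le14(c/p_1)e^{-k(p_1-c)^2/24}=o(c/\sqrt k)$.

The variable $k-K$ has mean $kc$ and variance at most $kc$. By Chebyshev's inequality, it exceeds $kc+k^{7/8}$ with probability at most $ck^{-3/4}$. Lemma 6 holds for every sequence with $n/k\to1$, so it holds uniformly over $k-kc-k^{7/8}\le n\le k$. Summing the increments from $K$ to $k$ yields
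$$
\sqrt k\,\mathbb ED_K(q)\le\sqrt kD_k(q)+c\,\bigl(\chi_mv_m/2+o(1)\bigr).
$$
For $m=1$ this is trivial, and we set $\chi_1=2$. Since $p_1-q_1=-cq_1$, we conclude that
$$
\sqrt k\,\bigl(F_k(p)-F_k(q)\bigr)\le c\Bigl(-v_m+\frac{\chi_mv_m}2-\frac\tau m+o(1)\Bigr).
$$

For $m\le2$, the bracket tends to $-\tau/m$, and $\tau\ge s_m>0$. For $m\ge3$, it tends to $-v_m/2-\tau/m$, and $\tau\ge s_m>-mv_m/2$. The limit is negative in both cases, contradicting the maximality of $p$.

So $c=0$ eventually. Hence $p=p(z^k)$, where $z^k\in\mathcal H_m$ converges to a translate of $\mu$. For $m\ge2$, this limit satisfies the hypothesis of Lemma 3(i) with $\nu=0$.

*Step 3: the case $\tau=-\infty$.* Now $M_k=M$ is constant. Comparison with $b^M$ gives
$$
\sqrt kD_k(p)\ge\sqrt kD_k(b^M)+|\tau_k|\,(p_1-b^M_1).
$$
The left side is at most one, so $p_1\to1/M$.

Suppose $\sqrt k(p_1-1/M)\to\infty$ along a subsequence. Then $p_1>b_1^M$ eventually, so $\liminf\sqrt kD_k(p)\ge v_M$. But $p_M\le1/M$ forces $m<M$ in Lemma 4, which gives a limit at most $\gamma_{M-1}/\sqrt M<v_M$. This is a contradiction.

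Therefore $p=p(z^k)$ with $m=M$ and $z^k$ bounded. Assume $z^k\to\mu\in\mathcal H_M$ and $\theta_k\to\theta\in[-1,0]$. We have
$$
\sqrt{Mk}\,\bigl(F_k(p(z))-\theta_k/M\bigr)=(1+\theta_k)\max_jz_j-\mathcal A_k(z).
$$
By Lemma 5, $\mu$ maximizes $(1+\theta)\max_jz_j-\mathcal A(z)$ on $\mathcal H_M$. Since $1+\theta\ge0$ and $\mu_1$ is largest, it also maximizes $(1+\theta)z_1-\mathcal A(z)$ there.

The Lagrange conditions are $\partial_j\mathcal A(\mu)=\nu$ for $j\ge2$ and $\partial_1\mathcal A(\mu)=\nu+1+\theta$. These derivatives sum to one, so $\nu=-\theta/M\ge0$. The hypothesis of Lemma 3(i) holds again.

*Step 4: pairwise smoothing.* In both cases $p=p(z^k)$ is supported on $m$ classes. If $m\le2$, it is two-level. Otherwise fix $2\le i<j\le m$.

By Lemmas 3(i) and 5, the limit of $z^k$ has equal $i$th and $j$th coordinates, and $(\partial_i-\partial_j)^2\mathcal A_k>0$ on a fixed ball around that limit for all large $k$. The ball eventually contains $z^k$ and the point obtained by swapping its $i$th and $j$th coordinates. The function $\mathcal A_k$ takes the same value at these two points.

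If the points differ, their midpoint has strictly smaller $\mathcal A_k$ and the same largest coordinate. It therefore has larger $F_k$, a contradiction. Thus $p_2=\dots=p_m$ for all large $k$. $\square$

### A.7 Proof of Corollary 1

(a) We have $\alpha_{k,M}=\sup_{p_1<1}D_k(p)/(1-p_1)$. By (1) and (5),
$$
\frac{\alpha+o(1)}{\sqrt k}\le\alpha_{k,2}\le\alpha_{k,M}\le\frac2{\sqrt k}.
$$
For $3/4\le p_1<1$, Lemma 1 bounds the ratio by $19e^{-k/96}$. So for all large $k$, uniformly in $M$, the supremum is attained at a posterior with $p_1\le3/4$.

Take any sequence $(k,M_k)$ with $k\to\infty$, and let $p$ attain the supremum. With $\theta_k=\alpha_{k,M_k}$, we have $F_k\le\theta_k$ everywhere and $F_k(p)=\theta_k$. By Lemma 7, along a subsequence $p$ is supported on a fixed number $m\ge2$ of classes, and
$$
\sqrt k\,\alpha_{k,M_k}\to\frac{v_m}{1-1/m}.
$$
This limit is at least $\alpha$, so Lemma 2(iii) forces $m=2$. Along the subsequence, therefore, $\alpha_{k,M_k}=\alpha_{k,2}$ and $\sqrt k\,\alpha_{k,M_k}\to\alpha$. The original sequence was arbitrary, which proves both claims.

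(b) Theorem 2 gives the upper bound, and (5) gives the lower bound. The same argument with $M=2$ gives the limit $v_2$. Finally, $v_3>v_2$ by Lemma 2(i). $\square$
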